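# The Price of Insufficient Shuffling in Distributed Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributed training usually shuffles the data and deals them to the workers before each epoch. Practical shuffles can be far from uniform, whereas tight bounds on the number of communication rounds treat uniformly random or adversarial partitions. How many epochs does a given imperfect shuffle cost? We study this question for first-order methods with unlimited local computation and one synchronization per epoch.

First, we attach to every shuffle a *reweighting error*, which measures how well one worker can estimate a mean over the whole data set. We prove that, for every shuffle, it determines the optimal number of epochs on quadratic losses up to logarithmic factors. Second, we show that general smooth convex losses are governed by the same error restricted to nonnegative weights. Here the bounds are tight up to logarithms and the square root of the shuffle's seed length. The two answers can differ polynomially, so quadratics are not the hardest convex losses in this model. Finally, we obtain sharp rates for partial data exchange and for riffle shuffles. With $n$ samples and $M$ workers, about $\log_2(n/\sqrt M)$ riffles are necessary and sufficient to match a uniform shuffle on ill-conditioned problems.

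## 1 Introduction

Large-scale learning minimizes an average of $n$ losses whose data are spread over $M$ workers. Between epochs the data are shuffled and partitioned again, so that each worker's share resembles the whole data set. A worker with a representative share can make progress without consulting the others.

Two extremes are well understood for smooth, strongly convex problems with condition number $\kappa$. With an adversarial partition, about $\sqrt\kappa$ communication rounds are needed [2]. With uniformly random data, the answer is about $1+\sqrt{\kappa M/n}$ [13].

Practical shuffles lie between these extremes. They use short seeds, move only part of the data, or stop before they have mixed. Meng, Chen, Wang, Ma and Liu [18] called this *insufficient shuffling*, gave the riffle shuffle as an example of a shuffling algorithm, and asked when insufficiency is harmless. Their bounds for distributed SGD with mini-batch size $b$ are unaffected if the permutation is within total variation distance $\sqrt{bM}/n$ of uniform. This condition is only sufficient, and it fails for every shuffle generated from a short seed.

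In this paper we look for the quantity that determines the optimal rate. It comes from a one-step statistical problem: let one worker reweight its share in order to estimate the mean of $n$ unknown numbers. Call the worst-case error $\beta$, or $\beta^+$ if the weights must be nonnegative.

First, we prove that the optimal number of epochs on quadratic losses is, roughly, $1+\beta\sqrt\kappa$. The precise formula also accounts for shuffles that only occasionally produce a good partition. It holds up to logarithms for every distribution over partitions.

Second, for general smooth convex losses we prove the same upper bound with $\beta^+$. Our lower bound matches it up to logarithms and the square root of the number of random bits used per shuffle. It needs non-quadratic losses, and we exhibit a shuffle that gives a polynomial speedup on every quadratic problem but at most a polylogarithmic one on general convex problems.

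Finally, we evaluate the formula. If each worker exchanges $t$ samples per epoch, the optimal number of epochs is $\tilde\Theta(1+\sqrt{\kappa/(1+t)})$. After $k$ riffle shuffles it is
$$\tilde\Theta\Big(1+\sqrt\kappa\,\big(\sqrt{M/n}+\min\{1,\sqrt n/2^k\}\big)\Big).$$

These results concern the best possible method, rather than plain SGD. The lower bounds hold in a linear-span model and use instances of very large dimension.

## 2 Distributed optimization with shuffling and related work

### 2.1 Distributed optimization with shuffling

We minimize $F(w)=\frac1n\sum_{i=1}^n f_i(w)$ over $\mathbb R^d$, starting from $0$. Write $w^*$ for a minimizer and $F^*=F(w^*)$.

**Assumption 1.** Each $f_i$ is convex and $\rho$-smooth, and $F$ is $\mu$-strongly convex. We put $\kappa=\rho/\mu$.

The letters $c,C$ denote positive absolute constants. We put $\ell=\log(2n\kappa)$, and a tilde hides powers of $\ell$.

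A *shuffle* $A$ is any probability distribution over partitions $P=(D_1,\dots,D_M)$ of $[n]$, where $2\le M\le n$. It does not depend on the losses. The sets $D_m$ are called *shares*, and $N$ denotes the number of distinct shares that $A$ can produce. Under *global shuffling*, epoch $s$ uses an independent draw $P^s$ from $A$. The workers compute on their shares and then communicate.

**Definition 2.1.** For a subspace $W$ and a share $D$, let $\mathrm{cl}_D(W)$ be the smallest subspace that contains $W$ and is mapped into itself by $\nabla f_i$ for every $i\in D$. Put
$$W_0=\{0\},\qquad W_s=\sum_{m=1}^M \mathrm{cl}_{D_m^s}(W_{s-1}).$$
An *algorithm with $S$ epochs* is any procedure, possibly randomized, whose output $\hat w$ lies in $W_S$.

This is a span model in the tradition of [2]. It permits any number of local steps, momentum, control variates, exact proximal steps and messages of any length.

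Let $S_{\rm cvx}(A,\kappa)$ be the least $S$ for which some algorithm guarantees
$$\mathbb E F(\hat w)-F^*\le \tfrac1{10}\,(F(0)-F^*)\tag{1}$$
under Assumption 1, in every dimension. Define $S_{\rm quad}(A,\kappa)$ in the same way for quadratic $f_i$. By restarting, relative accuracy $\epsilon$ costs at most a further factor $O(\log(1/\epsilon))$.

**Definition 2.2 (reweighting error).** A *$q$-rule* is a random vector $a\in\mathbb R^n$ together with an event $\mathcal E$ of probability at least $q$, both defined jointly with $P\sim A$. On $\mathcal E$, the vector $a$ must be supported on a single share of $P$. With $u=(1/n,\dots,1/n)$, put
$$\beta_q^2=\inf_{q\text{-rules}}\ n\,\lambda_{\max}\Big(\mathbb E\big[(a-u)(a-u)^\top\mid\mathcal E\big]\Big).$$
Define $\beta_q^+$ in the same way with $a\ge0$. Finally, put
$$\Gamma=\inf_{0<q\le1}\frac{1+\beta_q\sqrt\kappa}{q},\qquad \Gamma^+=\inf_{0<q\le1}\frac{1+\beta^+_q\sqrt\kappa}{q}.$$

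Equivalently, a rule has error at most $\beta$ when all fixed vectors $\zeta_1,\dots,\zeta_n$ satisfy
$$\mathbb E\Big[\big\|\textstyle\sum_i(a_i-\frac1n)\zeta_i\big\|^2\,\Big|\,\mathcal E\Big]\le\frac{\beta^2}{n}\sum_i\|\zeta_i\|^2.\tag{2}$$
The choice $a=0$ shows that $\beta_q\le\beta_q^+\le1$. The factor $1/q$ is the expected wait for a usable partition.

### 2.2 Related work

Shamir [21] analyzed without-replacement sampling and applied it to least squares on randomly partitioned data. Meng et al. [18] considered global, local and insufficient shuffling. Sharper results for SGD under uniform reshuffling followed [6, 16, 25], as did guarantees for general orders [14, 17] and block shuffles [24]. The lower bounds in this literature, surveyed in [9], concern specified methods.

The closest results on communication rounds are those of Arjevani and Shamir [2] and of Lee, Lin, Ma and Yang [13], which treat the two extremes above. We know of no earlier matching bounds on rounds for a general distribution over partitions. Our hard instances are chains, as in [2, 23], but each link is built from a dual certificate for the given shuffle.

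Worst-case mean estimation under a known sampling distribution was studied by Chen, Valiant and Valiant [7] and by Brown-Cohen [5]. Definition 2.2 is a variant of their quantity. Our upper bounds combine the local subproblem of DANE [22], recursive regularization [1, 10] and accelerated proximal iterations [11, 15]. The variance bound is that of SVRG [12].

## 3 Convergence analysis with global shuffling

In this section $A$ is an arbitrary shuffle. All proofs are in the Appendix.

The upper bounds apply an accelerated proximal method to $F$. Each subproblem $\Phi(w)=F(w)+\frac\lambda2\|w-y\|^2$ is solved by repeating Algorithm 1. Each worker sends $O(1)$ vectors per epoch.

> **Algorithm 1: reweighted local solves**
>
> **Require:** a point $\tilde w$, a $q$-rule and the subproblem $\Phi$. Put $\nu_j=2^j\lambda$, and let $J$ be the least index with $\nu_J\ge\rho+\lambda$.
>
> 1. Use one epoch to compute $\nabla F(\tilde w)$. Put $x_{-1}=\tilde w$.
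> 2. For $j=0,\dots,J-1$:
>    - Put $R_j(w)=\frac\lambda2\|w-y\|^2+\frac{\nu_j-\lambda}2\|w-x_{j-1}\|^2$.
>    - Wait for a new epoch in which $\mathcal E$ occurs.
>    - The worker selected by the rule computes an estimate $x_j$ of $x_j^*=\arg\min(F+R_j)$, as in Lemma 7.1, and broadcasts it.
> 3. Use one epoch to compute and return $x_{J-1}-\nabla\Phi(x_{J-1})/\nu_J$.

### 3.1 The quadratic case

**Theorem 3.1.** For every shuffle $A$ and every $\kappa\ge1$,
$$c\,\ell^{-3}\,\Gamma\ \le\ S_{\rm quad}(A,\kappa)\ \le\ C\,\ell^4\,\Gamma .$$

In the upper bound, negative weights may make the local Hessian indefinite. We stabilize its inverse with a complex shift.

For the lower bound, duality supplies vectors that are centered over the data set, although no typical share can combine them affinely into a short vector. They hide a direction from every worker. We then join many copies by tensor products, so that an error in one link changes the problem posed by all later links.

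### 3.2 The strongly-convex case

**Theorem 3.2.** For every shuffle $A$ and every $\kappa\ge1$,
$$c\,\ell^{-3}\max\Big\{\Gamma,\ \frac{\Gamma^+}{\sqrt{\log 2N}}\Big\}\ \le\ S_{\rm cvx}(A,\kappa)\ \le\ C\,\ell^4\,\Gamma^+ .$$

For nonnegative weights, duality supplies only a separating hyperplane for each share. We turn these hyperplanes into convex losses by a Gaussian construction.

A shuffle that uses $r$ random bits has $N\le M2^r$, which gives the following corollary.

**Corollary 3.3.** If each draw from $A$ uses at most $\ell^{O(1)}$ random bits, then $S_{\rm cvx}=\tilde\Theta(\Gamma^+)$. The same holds, for any number of random bits, if $\Gamma^+=\tilde O(\Gamma)$.

### 3.3 The convex case

**Theorem 3.4.** Replace strong convexity by the assumption $\|w^*\|\le B$, and let $\kappa=\rho B^2/\epsilon\ge3$. The optimal number of epochs needed to guarantee $\mathbb EF(\hat w)-F^*\le\epsilon$ satisfies the bounds of Theorem 3.1 for quadratic losses and those of Theorem 3.2 for convex losses, with one more factor $\ell$ in the upper bounds.

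### 3.4 Conclusions

(1) It is enough that one worker's share, after reweighting, estimates means well reasonably often. For quadratic losses, and for convex losses with short seeds, no other property of the shuffle can give more than a polylogarithmic improvement.

(2) The loss class determines which weights are useful. Quadratic losses allow a worker to extrapolate from its share with negative weights. For general convex losses and short seeds, extrapolation gains at most a polylogarithmic factor.

## 4 Convergence rate with local shuffling

Under *local shuffling* the partition is drawn once. Reordering within a share does not change the subspaces of Definition 2.1. The next theorem covers this case ($k=1$), as well as methods that communicate many times between shuffles.

**Theorem 4.1.** Draw $k$ partitions from $A$, and let each of $S$ communication rounds use any one of them. Guarantee (1) requires
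$$S\ge c\,\beta_{1/(2k)}\sqrt\kappa/\ell\quad\text{on quadratic losses},\qquad S\ge \frac{c\,\beta^+_{1/(2k)}\sqrt\kappa}{\ell\sqrt{\log2N}}\quad\text{on convex losses.}$$

A compromise between local and global shuffling is to exchange part of the data, as studied empirically in [20]. We consider the following version. Fix any home partition into equal shares. In each epoch, every worker lends $t$ uniformly chosen home samples to a pool, which is shuffled uniformly and dealt back evenly. The samples return home after the epoch.

**Theorem 4.2.** For this shuffle and every $0\le t\le n/M$, both $S_{\rm quad}$ and $S_{\rm cvx}$ equal $\tilde\Theta\big(1+\sqrt{\kappa/(1+t)}\big)$.

**Discussion:** The theorem interpolates between the rates of [2] and [13]. When the home partition is arbitrary, the speedup is the square root of the number of samples that each worker exchanges. The samples that stay at home do not improve it.

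## 5 Convergence rate with insufficient shuffling

In this section all shares have size $n/M$. We first compare an arbitrary shuffle with the uniform one.

**Proposition 5.1.**

1. Every shuffle has $\beta_q\ge\frac14\sqrt{M/n}$ for all $q$.
2. If $D_1$ contains each sample, and each pair of samples, with the same probability as under uniform shuffling, then $\beta_1^+\le\sqrt{M/n}$.
3. If $A$ is within total variation distance $1/2$ of uniform shuffling, then $\beta^+_{1/2}\le\sqrt{2M/n}$.

Next, suppose that each epoch applies $k$ Gilbert–Shannon–Reeds riffle shuffles to the stored order and cuts the result into $M$ consecutive shares.

**Theorem 5.2.** For this shuffle, both $S_{\rm quad}$ and $S_{\rm cvx}$ equal
$$\tilde\Theta\Big(1+\sqrt\kappa\,\big(\sqrt{M/n}+\min\{1,\sqrt n/2^k\}\big)\Big).$$

Our last example separates the two loss classes. Let $n=2^h$ with $h$ odd, and index the samples by $z\in\{\pm1\}^h$. The *majority shuffle* draws a uniform $y\in\{\pm1\}^h$ and assigns $z$ to one of two workers according to the sign of $\langle y,z\rangle$.

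**Theorem 5.3.** For the majority shuffle, $S_{\rm quad}=\tilde O(1+n^{-c}\sqrt\kappa)$ and $S_{\rm cvx}=\tilde\Theta(\sqrt\kappa)$.

**Discussion:** Let $n/M\le\kappa\le n^{O(1)}$. By Theorem 3.1 and Proposition 5.1, a shuffle matches the uniform one on quadratics, up to logarithms, *if and only if* $\beta_q=\tilde O(\sqrt{M/n})$ for some $q=\tilde\Omega(1)$. Small total variation distance is unnecessary, since a random affine permutation of a finite field already qualifies.

For riffles, up to an additive $O(\log\log n)$, the speedup begins at $\frac12\log_2n$ shuffles and is complete at $\log_2(n/\sqrt M)$. Mixing the permutation in total variation takes $\frac32\log_2n$ shuffles [4].

## 6 Conclusion

We have reduced the cost of an imperfect shuffle to a problem of mean estimation. The reduction is tight up to logarithms for all shuffles on quadratic losses, and for all short-seed shuffles on smooth convex losses.

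Several questions remain open. We do not know whether the factor $\sqrt{\log 2N}$ in Theorem 3.2 can be removed, or whether the lower bounds extend beyond the span model or to polynomial dimension. We give no matching upper bound for a single reused partition. We also do not address the cost of finding an optimal rule, although the rules in our examples are explicit.

## 7 Appendix

### 7.1 Upper bounds in Theorems 3.1 and 3.2

Fix $q$. For quadratic losses, take a $q$-rule satisfying (2) with $\beta=\beta_q+\kappa^{-1/2}$. For convex losses, take a nonnegative one with $\beta=\beta_q^++\kappa^{-1/2}$. Put
$$K=\lceil\log_2(20\kappa)\rceil,\qquad\lambda=\mu+1600K^2\beta^2\rho,\qquad\delta(w)=\Phi(w)-\min\Phi .$$
In Algorithm 1, $x_0^*$ minimizes $\Phi$, and $\nu_j\le2\kappa\lambda$ for $j<J$. The weights used at step $j$ are independent of the past and have the law of $a$ given $\mathcal E$.

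**Lemma 7.1.** The selected worker can compute $x_j$ such that, conditionally on the past,
$$\mathbb E\|x_j-x_j^*\|^2\le\frac{\lambda\,\Delta_j}{5\nu_j^2},\qquad\text{where }\Delta_j=\delta(x_j^*)+\delta(\tilde w).$$

*Proof.* Write $\nu=\nu_j$.

*Convex losses.* Let $x_j$ minimize
$$\sum_ia_i\big(f_i(w)-\langle\nabla f_i(\tilde w),w\rangle\big)+\langle\nabla F(\tilde w),w\rangle+R_j(w).$$
This function is $\nu$-strongly convex because $a\ge0$. Its minimizer is a limit of local gradient steps, so it is allowed by Definition 2.1. Its gradient at $x_j^*$ is $\sum_i(a_i-\frac1n)\zeta_i$, where $\zeta_i=\nabla f_i(x_j^*)-\nabla f_i(\tilde w)$.

By smoothness and convexity, every $w$ satisfies
$$\frac1n\sum_i\|\nabla f_i(w)-\nabla f_i(x_0^*)\|^2\le2\rho\big(F(w)-F(x_0^*)-\langle\nabla F(x_0^*),w-x_0^*\rangle\big)\le2\rho\,\delta(w).$$
Hence $\frac1n\sum\|\zeta_i\|^2\le4\rho\Delta_j$. Strong convexity and (2) give $\mathbb E\|x_j-x_j^*\|^2\le4\beta^2\rho\Delta_j/\nu^2$, which suffices.

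*Quadratic losses.* Let $H_i$ be the Hessians, $H$ their mean, and $\hat H=\sum a_iH_i$. With $b=-\nabla(F+R_j)(\tilde w)$, we have
$$v:=x_j^*-\tilde w=(H+\nu)^{-1}b .$$
Write $\|v\|_H^2=v^*Hv$. Since $\Phi$ has Hessian $H+\lambda$, we have $\|v\|_H^2+\lambda\|v\|^2\le4\Delta_j$.

Put $G=(H+\nu+\mathrm i\nu/2)^{-1}$ and $\hat G=(\hat H+\nu+\mathrm i\nu/2)^{-1}$. Then $\|G\|\le1/\nu$ because $H\succeq0$, and $\|\hat G\|\le2/\nu$ because $\hat H$ is symmetric. Set
$$x_j=\tilde w+\operatorname{Re}\sum_{k=1}^K(\mathrm i\nu/2)^{k-1}\hat G^kb .$$
The worker's subspace contains $\tilde w$ and $b$ and is invariant under $\hat H$, so it contains $x_j$.

We have $v=\sum_{k\ge1}(\mathrm i\nu/2)^{k-1}G^kb$, and the tail after $K$ terms has norm at most $2^{-K}\|v\|$. The resolvent identity gives
$$\hat G^k-G^k=\sum_{l=1}^k\hat G^{k-l+1}(H-\hat H)G^l .$$
For a fixed complex vector $z$, inequality (2) and $H_i^2\preceq\rho H_i$ give $\mathbb E\|(H-\hat H)z\|^2\le\beta^2\rho\|z\|_H^2$. Also $\|G^lb\|_H\le\nu^{1-l}\|v\|_H$. The term with indices $(k,l)$ therefore contributes at most $2^{2-l}\beta\sqrt\rho\,\|v\|_H/\nu$ in $L^2$. Summing,
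$$\big(\mathbb E\|x_j-x_j^*\|^2\big)^{1/2}\le2\sqrt{\Delta_j}\Big(\frac{4K\beta\sqrt\rho}{\nu}+\frac{2^{-K}}{\sqrt\lambda}\Big)\le\frac{2\sqrt{\lambda\Delta_j}}{5\nu}.\qquad\square$$

**Lemma 7.2.** The output $w^+$ of Algorithm 1 satisfies $\mathbb E\delta(w^+)\le\delta(\tilde w)/2$. The algorithm takes $O(\ell/q)$ epochs in expectation.

*Proof.* Comparing $x_{j+1}^*$ with $x_j^*$ in the problem that defines $x_{j+1}^*$ gives
$$\delta(x_{j+1}^*)\le\delta(x_j^*)+\nu_j\|x_j-x_j^*\|^2 .$$
This also holds for $j=J-1$ with $x_J^*:=w^+$, by the usual inequality for a gradient step on a $\nu_J$-smooth convex function. Lemma 7.1 then gives $\mathbb E\Delta_{j+1}\le(1+2^{-j}/5)\,\mathbb E\Delta_j$. Since $\Delta_0=\delta(\tilde w)$ and $e^{2/5}<3/2$, the first claim follows. There are $J=O(\ell)$ waits, each of mean at most $1/q$. $\square$

*The outer loop.* The Moreau envelope $F_\lambda(y)=\min_w\{F(w)+\frac\lambda2\|w-y\|^2\}$ has the same minimizer and minimum as $F$. It is $\lambda$-smooth and $\mu'$-strongly convex, where $\mu'=\mu\lambda/(\mu+\lambda)\ge\mu/2$. With $\alpha=\sqrt{\mu'/\lambda}$, Nesterov's method on $F_\lambda$ reads
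$$y=\frac{w+\alpha v}{1+\alpha},\qquad w'=\arg\min\Phi,\qquad v'=w+\frac{w'-w}{\alpha}.$$
From any pair $(w,v)$, this step multiplies the potential
$$\Psi=F_\lambda(w)-F^*+\tfrac{\mu'}2\|v-w^*\|^2$$
by at most $1-\alpha$ [3, 8, 19].

The function $\sqrt{F_\lambda-F^*}$ is $\sqrt{\lambda/2}$-Lipschitz. Hence an error $e$ in $w'$, carried into $v'$, changes the new value of $\sqrt\Psi$ by at most $\sqrt\lambda\|e\|$.

Start Algorithm 1 at $y$, where $\delta(y)\le F(y)-F^*\le2\kappa\Psi$. After $O(\ell)$ repetitions, $\lambda\mathbb E\|e\|^2\le\alpha^2\Psi/16$. By Minkowski's inequality, each outer step then multiplies $\sqrt{\mathbb E\Psi}$ by at most $1-\alpha/4$.

At $w=v=0$ we have $\Psi\le2(F(0)-F^*)$, and $F(w)-F^*\le2\kappa\Psi$ always holds. So $O(\ell/\alpha)$ outer steps reduce the expected gap by a factor of 20. Since $1/\alpha=O(\ell\beta\sqrt\kappa)$, the expected number of epochs is at most $C\ell^4\beta\sqrt\kappa/q$.

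Stop and output $0$ if twenty times this budget is exceeded. This happens with probability at most $1/20$, so (1) holds. Optimizing over $q$ proves both upper bounds. $\square$

### 7.2 A dual description of the reweighting error

**Lemma 7.3.** For each $q$ there are vectors $\xi_1,\dots,\xi_n\in\mathbb R^n$ with $\sum\xi_i=0$ and $\frac1n\sum\|\xi_i\|^2\le1$ such that, with probability at least $1-q$, every share $D$ of $P$ satisfies
$$\operatorname{dist}\big(0,\operatorname{aff}\{\xi_i:i\in D\}\big)\ge\beta_q .$$
The same statement holds with the convex hull and $\beta_q^+$.

*Proof.* Independent thinning lets us assume $\mathbb P(\mathcal E)=q$. The matrices $Q=\mathbb E[(a-u)(a-u)^\top\mid\mathcal E]$ of such rules form a convex set, because rules can be mixed.

We have $n\lambda_{\max}(Q)=\max\langle Z,Q\rangle$ over the compact convex set $\{Z\succeq0:\operatorname{tr}Z=n\}$. By the minimax theorem, a single $Z$ satisfies $\langle Z,Q\rangle\ge\beta_q^2$ for all rules. Write $Z$ as the Gram matrix of $\zeta_1,\dots,\zeta_n$, and put $\xi_i=\zeta_i-\frac1n\sum_j\zeta_j$.

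If $\sum a_i=1$, then $(a-u)^\top Z(a-u)=\|\sum a_i\xi_i\|^2$. Suppose that, with probability at least $q$, some share has distance less than $\beta_q$. Its minimizing weights define a $q$-rule with $\langle Z,Q\rangle<\beta_q^2$, a contradiction. The proof for nonnegative rules is identical. $\square$

### 7.3 The links of the hard instance

Write $\Pi_V$ for the orthogonal projection onto $V$.

**Definition 7.4.** A *link of strength* $\varepsilon\in(0,1]$ consists of:

- a Euclidean space $\mathcal K$ with a fixed orthonormal basis, and a unit vector $\theta$ with nonnegative coordinates;
- closed convex cones $C_1,\dots,C_n\subset\mathbb R\oplus\mathcal K$, each containing $(1,\theta)$;
- a subspace $V_D\subset\mathcal K$ for each share $D$.

We require two properties.

**(L1)** There are linear functionals $\varphi_i$, nonpositive on $C_i$, with $\frac1n\sum\|\varphi_i\|^2\le4$ and $\frac1n\sum\varphi_i(t,z)=2\varepsilon(t-\langle\theta,z\rangle)$.

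**(L2)** For $i\in D$, the projection onto $\mathbb R\oplus V_D$ maps $C_i$ into itself.

The link *stops* $P$ if $\|\Pi_{V_D}\theta\|^2\le1/2$ for every share $D$ of $P$. It is a *coordinate link* if all the $V_D$ are coordinate subspaces. It is a *linear link* if all the $C_i$ are subspaces and the following holds.

**(L3)** For every partition and all $v_m\in V_{D_m}$, we have $\sum_m\|v_m\|^2\le n\varepsilon^{-2}\|\sum_mv_m\|^2$.

Since $\varphi_i\le\|\varphi_i\|\operatorname{dist}(\cdot,C_i)$, property (L1) and Cauchy–Schwarz give
$$\frac1n\sum_i\operatorname{dist}^2((t,z),C_i)\ge\varepsilon^2\,(t-\langle\theta,z\rangle)_+^2 .\tag{3}$$
Let $i\in D$. By (L2), the point of $C_i$ nearest to a point of $\mathbb R\oplus V_D$ also lies in $\mathbb R\oplus V_D$, since otherwise its projection would be nearer. Therefore
$$\nabla\operatorname{dist}^2(\cdot,C_i)\text{ maps }\mathbb R\oplus V_D\text{ into itself.}\tag{4}$$

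**Lemma 7.5.** If $\beta_q>0$, there is a linear link of strength $\beta_q/2$ that stops $P$ with probability at least $1-q$.

*Proof.* Write $\beta=\beta_q$ and take $\xi_i$ from Lemma 7.3. In $\mathcal K=\mathbb R\oplus\mathbb R^n\oplus\mathbb R^n$, put
$$\theta=(1,0,0),\qquad c_i=(\beta,\ \xi_i,\ \beta(e_i-u)),\qquad\varphi_i(t,z)=\beta t-\langle c_i,z\rangle .$$
Let $C_i=\ker\varphi_i$ and $V_D=\operatorname{span}\{c_i:i\in D\}$. Then $(1,\theta)\in C_i$, and (L2) is immediate. Since $\frac1n\sum c_i=\beta\theta$ and $\frac1n\sum\|c_i\|^2\le3$, property (L1) holds.

For (L3), write $v_m=\sum_{i\in D_m}a_ic_i$. The first and third blocks of the $c_i$ give $\|\sum v_m\|^2\ge\beta^2\|a\|^2$. Cauchy–Schwarz gives $\sum\|v_m\|^2\le3n\|a\|^2$.

Finally, let $D$ satisfy the bound in Lemma 7.3. If $v=\sum_{i\in D}a_ic_i$ and $s=\sum_{i\in D} a_i$, then $\langle\theta,v\rangle=\beta s$ and
$$\|v\|^2\ge\beta^2s^2+\big\|\textstyle\sum_{i\in D} a_i\xi_i\big\|^2\ge2\beta^2s^2 .$$
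Hence $\|\Pi_{V_D}\theta\|^2\le1/2$. $\square$

**Lemma 7.6.** Put $\tau_0=\sqrt{2\ln(4N)}$. If $\beta_q^+>0$, there is a coordinate link of strength $\beta_q^+/(8\tau_0)$ that stops $P$ with probability at least $1-q$.

*Proof.* Write $\beta=\beta_q^+$ and take $\xi_i$ from Lemma 7.3. Call a share *separated* if its convex hull has distance at least $\beta$ from $0$. Such a share has a unit vector $y_D$ with $\langle y_D,\xi_i\rangle\ge\beta$ for all $i\in D$.

Let $g$ be a standard Gaussian vector, and let $\tau$ be independent and uniform on $[-\tau_0,\tau_0]$. For each separated share define the event
$$E_D=\{\langle y_D,g\rangle>\tau\},$$
which has probability $1/2$.

Let $\mathcal K$ be the $L^2$ space of the finite algebra generated by these events. Its basis consists of the normalized indicators of the atoms of positive probability. Let $\theta=1$. For separated $D$, let $V_D$ consist of the functions that vanish on $E_D$, so that $\|\Pi_{V_D}\theta\|^2=1/2$. For other shares put $V_D=\mathcal K$. Lemma 7.3 gives the required stopping probability.

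Let $C_i$ be the cone generated by the vectors $(1,1-\mathbf 1_E)$, where $E=\bigcup_{D\in\mathcal Y}E_D$ and $\mathcal Y$ ranges over all families of separated shares containing $i$. The empty family gives $(1,\theta)$. Each projection in (L2) maps generators to generators, so (L2) holds.

Put $\eta=\beta/(4\tau_0)$. We claim that every nonempty family $\mathcal Y$ satisfies
$$\mathbb E[\langle\xi_i,g\rangle\mathbf 1_E]\ge\eta .\tag{5}$$
Let $\phi(g)=\max_{D\in\mathcal Y}\langle y_D,g\rangle$, and let $\chi$ be the distribution function of $\tau$. Then $\mathbb P(E\mid g)=\chi(\phi(g))$. Moreover, $\phi(g+s\xi_i)\ge\phi(g)+s\beta$ for $s\ge0$. Gaussian integration by parts, applied to the Lipschitz function $\chi\circ\phi$, gives
$$\mathbb E[\langle\xi_i,g\rangle\mathbf 1_E]=\mathbb E\,\partial_{\xi_i}(\chi\circ\phi)(g)\ge\frac{\beta}{2\tau_0}\,\mathbb P(|\phi(g)|<\tau_0).$$
The last probability is at least $1-2Ne^{-\tau_0^2/2}=1/2$. This proves (5).

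Now define
$$\varphi_i(t,z)=\mathbb E[\langle\xi_i,g\rangle z]+\eta\,(t-\mathbb Ez).$$
On a generator it equals $-\mathbb E[\langle\xi_i,g\rangle\mathbf 1_E]+\eta\,\mathbb P(E)\le0$. Also $\|\varphi_i\|^2\le\|\xi_i\|^2+2\eta^2$. Since $\sum\xi_i=0$, property (L1) holds with $\varepsilon=\eta/2$. $\square$

### 7.4 Chaining the links

Put $r=\lceil\log_2(100n^2\kappa^3)\rceil$. Consider links numbered $1,\dots,T$. We say that they *stop* a sequence $P^1,\dots,P^S$ if there are indices $0=h_0<\dots<h_S<T$ such that each interval $(h_{s-1},h_s]$ contains at least $r$ links that stop $P^s$.

**Lemma 7.7.** Suppose the links are all linear or all coordinate, and that $\Lambda:=\sum_k1/\varepsilon_k\le\sqrt\kappa/10$. Then there is an instance of Assumption 1 with condition number $\kappa$ such that
$$\rho\le2,\qquad\|w^*\|^2\le3\Lambda,\qquad F(0)-F^*\le0.5/\Lambda .$$
Whenever the links stop $P^1,\dots,P^S$, every $w\in W_S$ satisfies $F(w)-F^*\ge0.17/\Lambda$. For linear links the losses are quadratic.

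*Proof.* Note that $1\le T\le\Lambda$, so $\kappa\ge100$.

*Step 1: the instance.* Put $\mathcal H_0=\mathbb R$ and $\mathcal H_k=\mathcal H_{k-1}\otimes\mathcal K_k$. Put $\Theta_0=1$ and $\Theta_k=\Theta_{k-1}\otimes\theta_k$. The variable is $w=(z_0,\dots,z_T)$ with $z_k\in\mathcal H_k$.

In the product basis $(e_v)$ of $\mathcal H_{k-1}$, write $z_{k-1}=\sum t_ve_v$ and $z_k=\sum e_v\otimes z^v$. Define
$$\psi_{k,i}(w)=\frac12\sum_v\operatorname{dist}^2\big((t_v,z^v),C_{k,i}\big).$$
This function is convex and $1$-smooth in $(z_{k-1},z_k)$. For linear links it is half the squared distance to the subspace $\mathcal H_{k-1}\otimes C_{k,i}$. In that case it is quadratic, and the formula holds in every orthonormal basis of $\mathcal H_{k-1}$.

Let $\gamma_0=1/\Lambda$, $\gamma_k=1/\varepsilon_k$ for $1\le k\le T$, and $\gamma_{T+1}=0$. Use the Euclidean norm
$$\|w\|^2=\sum_{k=0}^T(\gamma_k+\gamma_{k+1})\|z_k\|^2 .$$
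With $\mu=1/(\kappa-1)$, put
$$f_i(w)=\frac{\gamma_0}2(z_0-1)^2+\sum_{k=1}^T\gamma_k\psi_{k,i}(w)+\frac\mu2\|w\|^2 .$$
In this norm $f_i$ is $\mu$-strongly convex and $(1+\mu)$-smooth, and $(1+\mu)/\mu=\kappa$.

We have $F\ge0$ and $F(0)=1/(2\Lambda)$. All the $\psi_{k,i}$ vanish at $(\Theta_0,\dots,\Theta_T)$, whose squared norm is $\gamma_0+2\Lambda\le3\Lambda$. Therefore $\|w^*\|^2\le3\Lambda$ and
$$F^*\le 3\Lambda/\kappa\le0.03/\Lambda .\tag{6}$$

Put $\bar z_k=\langle\Theta_k,z_k\rangle$. Since $\Theta_{k-1}$ is a unit vector with nonnegative coordinates, (3) implies
$$\frac1n\sum_i\psi_{k,i}\ge\frac{\varepsilon_k^2}2(\bar z_{k-1}-\bar z_k)_+^2 .$$
As $1/\gamma_0+\sum_{k\ge1}1/(\gamma_k\varepsilon_k^2)=2\Lambda$, telescoping and Cauchy–Schwarz give
$$F(w)\ge\frac{(1-\bar z_T)_+^2}{4\Lambda}.\tag{7}$$

*Step 2: the reachable subspace.* A subscript $(h,k]$ denotes a tensor product over the links $h+1,\dots,k$. Put
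$$U_{s,m}=V_{D_m^s,(h_{s-1},h_s]},\qquad U_s=\sum_mU_{s,m},\qquad Y_s=(U_1^\perp\otimes\dots\otimes U_s^\perp)^\perp\subset\mathcal H_{h_s},$$
with $Y_0=\{0\}$. Let $X_s$ be the subspace in which $z_k$ is unrestricted for $k\le h_s$, and $z_k\in Y_s\otimes\mathcal K_{(h_s,k]}$ for $k>h_s$. We prove by induction that $W_s\subset X_s$. This is clear for $s=0$.

For a share $D$, enlarge $X_s$ to $X_s^D$ by allowing, for $k>h_s$,
$$z_k\in\mathcal A_k\oplus\mathcal B_k,\qquad\mathcal A_k=Y_s\otimes\mathcal K_{(h_s,k]},\qquad\mathcal B_k=Y_s^\perp\otimes V_{D,(h_s,k]} .$$
At $k=h_s$ the same formula gives all of $\mathcal H_{h_s}$.

We check that $X_s^D$ is invariant under $\nabla f_i$ for $i\in D$. The weights in the norm only rescale each level of the gradient, so it suffices to consider $\psi_{k,i}$ for $k>h_s$.

Take an orthonormal basis of $\mathcal H_{k-1}$ adapted to $\mathcal A_{k-1}$, $\mathcal B_{k-1}$ and the complement of their sum. For coordinate links the product basis is already adapted. For linear links we may choose the basis freely. There are three cases.

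- If $e_v\in\mathcal A_{k-1}$, the pair $(t_v,z^v)$ is unrestricted.
- If $e_v\in\mathcal B_{k-1}$, the pair lies in $\mathbb R\oplus V_{D,k}$, and so does its gradient, by (4).
- Otherwise the pair is zero, and so is its gradient.

This proves invariance, so $\mathrm{cl}_D(W_s)\subset X_s^D$. Moreover,
$$Y_{s+1}=\big(Y_s\otimes\mathcal K_{(h_s,h_{s+1}]}\big)\oplus\big(Y_s^\perp\otimes U_{s+1}\big),$$
so $X_s^D\subset X_{s+1}$ for every share $D$ of $P^{s+1}$. The induction is complete.

*Step 3: little progress at the last level.* Let $\vartheta_s=\theta_{(h_{s-1},h_s]}$. Since $r$ links in this interval stop $P^s$, we have $\|\Pi_{U_{s,m}}\vartheta_s\|^2\le2^{-r}$.

Every $v\in U_s$ can be written as $\sum v_m$, with $v_m\in U_{s,m}$ and $\sum\|v_m\|^2\le n\kappa\|v\|^2$. For coordinate links, assign each coordinate to one worker. For linear links, expand in an orthonormal basis of all tensor factors but the first, and apply (L3) with $\varepsilon^{-2}\le\kappa$.

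It follows that
$$\langle\vartheta_s,v\rangle\le2^{-r/2}\sum_m\|v_m\|\le\sqrt{2^{-r}n^2\kappa}\,\|v\| .$$
Using $S\le\sqrt\kappa$, we obtain
$$\|\Pi_{Y_S}\Theta_{h_S}\|^2=1-\prod_{s=1}^S\big(1-\|\Pi_{U_s}\vartheta_s\|^2\big)\le S\,2^{-r}n^2\kappa\le\frac1{100\kappa}.$$

Suppose that $w\in W_S$ and $F(w)<0.2/\Lambda$. The regularizer gives $\|z_T\|^2\le\|w\|^2\le\kappa$. Since $z_T\in Y_S\otimes\mathcal K_{(h_S,T]}$, we get $\bar z_T\le0.1$. Then (7) gives $F(w)\ge0.2025/\Lambda$, a contradiction. Together with (6), this proves the lemma. $\square$

Consequently, if the links stop the sequence of partitions with probability at least $1/2$, every algorithm has
$$\mathbb EF(\hat w)-F^*\ge0.085/\Lambda\ge0.17\,(F(0)-F^*),\tag{8}$$
and (1) fails.

### 7.5 Lower bounds in Theorems 3.1 and 3.2

For quadratic losses use Lemma 7.5 and put $\omega=2$. For convex losses use Lemma 7.6, put $\omega=8\tau_0$, and read $\beta^+,\Gamma^+$ for $\beta,\Gamma$.

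At least one epoch is always needed. Let $S\ge1$ and $J=\lceil\log_2(4S)\rceil$, and suppose that
$$S\le\frac{\Gamma}{160\,\omega rJ^2}.\tag{9}$$
For $1\le j\le J$ we have $2^j<8S\le\Gamma/2$. The definition of $\Gamma$ then gives
$$2^j\beta_{2^{-j}}\ge\frac{\Gamma}{2\sqrt\kappa}.$$
Let a link *of type $j$* be the link constructed for $q=2^{-j}$. Its strength is $\beta_{2^{-j}}/\omega$.

Build a chain from $4SJ$ consecutive groups. Group $t$ contains $r$ copies of type $j$ for every $j\le J$ such that $2^{j-1}$ divides $t$. Then
$$\Lambda\le\sum_{j=1}^J\frac{4SJ}{2^{j-1}}\cdot\frac{r\omega}{\beta_{2^{-j}}}\le\frac{16\,\omega rJ^2S\sqrt\kappa}{\Gamma}\le\frac{\sqrt\kappa}{10}.$$

Let $j_s$ be the least type that stops $P^s$. All the $j_s$ exist except with probability at most $S2^{-J}\le1/4$.

Put $L_s=2^{j_s-1}$ if $j_s$ exists, and $L_s=0$ otherwise. Since $\mathbb P(j_s=j)\le2^{1-j}$, we have $\mathbb EL_s\le J$. By Markov's inequality, $\sum_sL_s<4SJ$ except with probability at most $1/4$.

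When both events hold, assign the next $L_s$ groups to epoch $s$. They contain $r$ links of type $j_s$, and the last group of the chain remains unassigned. So the chain stops the sequence with probability at least $1/2$, and (8) applies.

Every successful $S$ therefore violates (9). Either $S\ge\Gamma$, or $J=O(\ell)$ because $\Gamma\le1+\sqrt\kappa$. In both cases $S\ge c\Gamma/(\omega\ell^3)$. Finally, $S_{\rm cvx}\ge S_{\rm quad}$ gives the other term in Theorem 3.2. $\square$

### 7.6 The convex case

*Proof of Theorem 3.4.* Add $\frac{\rho}{2\kappa}\|w\|^2$ to every loss. This raises the minimum by at most $\epsilon/2$ and gives condition number $\kappa+1$. The initial gap is at most $\rho B^2/2$, so $O(\ell)$ restarts reduce it to $\epsilon/2$.

For the lower bound, the losses $f_i(w)=\frac\rho2(w-B)^2$ show that one epoch is needed. The instance of Section 7.5, with $B^2=3\Lambda$, has $\rho B^2/\kappa\le0.06/\Lambda$. This is smaller than the error in (8). Rescaling gives any prescribed $\rho$ and $B$. $\square$

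### 7.7 Local shuffling

*Proof of Theorem 4.1.* Take $q=1/(2k)$ and a chain of $2rS$ copies of the corresponding link. With probability at least $1/2$, this link stops all $k$ partitions, so the chain stops every length-$S$ sequence formed from them.

In the notation of Section 7.5, $\Lambda=2rS\omega/\beta_q$. If $S\le\beta_q\sqrt\kappa/(20r\omega)$, then (8) applies. $\square$

In the remaining proofs we use the following consequence of (2). For a rule with error $\beta$, each of
$$\big|1-\textstyle\sum_ia_i\big|,\qquad\|a-u\|,\qquad\Big(\sum_{I\in\mathcal I}\big(\sum_{i\in I}(a_i-\tfrac1n)\big)^2\Big)^{1/2}\tag{10}$$
has $L^2$ norm at most $\beta$, given $\mathcal E$. Here $\mathcal I$ is any fixed family of disjoint sets. To see this, take $\zeta_i=1$, then $\zeta_i=e_i$, and then $\zeta_i=e_I$ for $i\in I$ (with $\zeta_i=0$ outside these sets).

*Proof of Theorem 4.2.* For $t\ge1$, give weight $1/t$ to each sample that worker 1 receives from the pool. For $x\in\mathbb R^n$, the estimate $\langle a,x\rangle$ is unbiased. Its expected variance given the pool is at most $\|x\|^2/(nt)$. The variance of the pool mean is at most $\|x\|^2/(nMt)$. Hence $\beta_1^+\le\sqrt{2/t}$. For $t=0$, use $\beta_1^+\le1$.

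Conversely, a share is contained in one home set $I$ together with at most $t$ other samples. Weights supported on it satisfy
$$1-\frac1M-\frac tn\le\Big|1-\sum_ia_i\Big|+\Big|\sum_{i\in I}\big(a_i-\tfrac1n\big)\Big|+\sqrt t\,\|a-u\| .$$
For $t\le n/(2M)$, the bounds (10) give $\beta_q\ge1/(8+4\sqrt t)$. For larger $t$, use Proposition 5.1(1). Thus $\Gamma$ and $\Gamma^+$ both have order $1+\sqrt{\kappa/(1+t)}$, and Theorems 3.1 and 3.2 apply. $\square$

### 7.8 Insufficient shuffling

*Proof of Proposition 5.1.* Weights on a share of size $n/M$ satisfy
$$1-\tfrac1M\le\big|1-\textstyle\sum_i a_i\big|+\sqrt{n/M}\,\|a-u\| .$$
Part 1 follows from (10).

For part 2, take uniform weights on $D_1$. Their second moments are those of sampling without replacement, so (2) holds with $\beta^2=M/n$.

For part 3, couple $P$ with a uniform partition, and let $\mathcal E$ be the event that they agree. Conditioning on $\mathcal E$ at most doubles the second moment. $\square$

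*Proof of Theorem 5.2.* We use the following description of $k$ riffles [4]. Let $U_{(1)}<\dots<U_{(n)}$ be the order statistics of $n$ independent uniform variables on $[0,1]$. Give sample $i$ the key $X_i=2^kU_{(i)}\bmod1$, and sort by key. Put $p=n/2^k$.

*Upper bound.* Choose a uniformly placed arc $[\sigma,\sigma+\frac1{2M})$ of the circle. Give weight $2M/n$ to every sample whose key lies in it. With probability at least $1/2$, the arc avoids the smallest key of every share, and then the weights are supported on one share.

We have $n(a_i-\frac1n)=g(X_i-\sigma)$, where $g=2M\mathbf 1_{[0,1/(2M))}-1$. Its Fourier coefficients satisfy $\hat g(0)=0$, $|\hat g(l)|\le1$ and $\sum_l|\hat g(l)|^2\le2M$.

First replace the numbers $nU_{(i)}$ by the arrival times of a unit-rate Poisson process. With $\varrho_l=(1+4\pi^2l^2/p^2)^{-1/2}$,
$$|\mathbb E\,g(X_i-\sigma)g(X_j-\sigma)|\le\sum_{l\ne0}|\hat g(l)|^2\varrho_l^{|i-j|}.$$
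Bounding row sums, this covariance matrix has norm at most
$$\sum_{l\ne0}|\hat g(l)|^2\frac{1+\varrho_l}{1-\varrho_l}\le\sum_{l\ne0}4|\hat g(l)|^2\Big(1+\frac{p^2}{4\pi^2l^2}\Big)\le8M+\frac{p^2}3 .$$

For $n'\le\lceil n/2\rceil$, the density of $(nU_{(1)},\dots,nU_{(n')})$ relative to the Poisson law is
$$\frac{n!}{(n-n')!\,n^{n'}}\,e^t\,(1-t/n)_+^{\,n-n'},$$
where $t$ is the last coordinate. It is largest at $t=n'$, where Stirling's inequalities bound it by $e\sqrt{3/(2\pi)}<2$. Reflection gives the same comparison for the last half of the samples.

Splitting into halves, changing measure and conditioning on $\mathcal E$ each cost a factor of 2. Hence
$$(\beta^+_{1/2})^2\le(64M+3p^2)/n .$$
Since also $\beta_{1/2}^+\le1$, and $p/\sqrt n=\sqrt n/2^k$, Theorem 3.2 gives the upper bound.

*Lower bound.* If $p<C\ln n$, Proposition 5.1(1) suffices. Otherwise put $b=\min\{n,\lfloor cp^2/\ln n\rfloor\}$. We choose $c$ small and then $C$ large, so that $b\ge p\ge20$.

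Take $\lfloor n/b\rfloor$ disjoint blocks of $b$ consecutive samples. Divide a block starting at $i_0$ into ten cells, according to the tenth of the circle that contains $(i-i_0)/p\bmod1$. Each cell has at least $b/40$ samples.

The difference $U_{(i_0+j)}-U_{(i_0)}$ has the law of $U_{(j)}$. Binomial Chernoff bounds give
$$\mathbb P(|nU_{(j)}-j|>x)\le2e^{-x^2/(2(j+x))}.$$
Apply this with $x=p/40$. Also apply the Dvoretzky–Kiefer–Wolfowitz inequality to the unordered keys, which are independent and uniform. With probability at least $1-\frac1{2n}$, both of the following hold.

- In every block, each $X_i$ is within $1/40$ of $X_{i_0}+(i-i_0)/p$ on the circle.
- The keys of every share lie in an arc of length $0.6$.

On this event, every share misses at least one cell in every block. Let $\mathcal I$ in (10) be the family of cells. For $q\ge1/n$ we obtain
$$\beta_q^2\ge\frac12\cdot\frac n{2b}\Big(\frac b{40n}\Big)^2=\frac{b}{6400\,n}.$$
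For $q<1/n$, Proposition 5.1(1) gives $\beta_q/q\ge1/4$. Thus $\Gamma\ge c\sqrt{\kappa b/n}$. Together with Proposition 5.1(1) and Theorem 3.1, this proves the lower bound. $\square$

*Proof of Theorem 5.3.* Every $z$ in a given share satisfies $\langle\pm y,z\rangle\ge1$, with the same sign throughout the share. Since $\sum_z z=0$, nonnegative weights on the share satisfy
$$\sum_za_z\le h\,\Big\|\sum_z\big(a_z-\tfrac1n\big)\frac z{\sqrt h}\Big\| .$$
By (2) and (10), $\beta_q^+\ge1/(h+1)$ for every $q$. As $N\le n$, Theorem 3.2 gives $S_{\rm cvx}=\tilde\Theta(\sqrt\kappa)$.

For signed weights, take $a_z=\frac1n\phi(y\circ z)$, where $\circ$ is the coordinatewise product and $\phi$ is supported on $\{\sum_kz_k>0\}$. The characters of the cube diagonalize the second-moment matrix. The error of this rule is therefore the largest absolute Fourier coefficient of $\phi-1$.

Put $K=\lfloor h/12000\rfloor$. We may assume $K\ge1$, since otherwise $n$ is bounded. Let $t_j=(1+j/K)/44$ for $0\le j\le K$, and let $l_j$ be the Lagrange coefficients for evaluation at $0$ from these nodes. Then
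$$\sum_j|l_j|\le\sum_j\frac{(2K)^K}{j!\,(K-j)!}=\frac{(4K)^K}{K!}\le11^K .$$
Define
$$\phi(z)=\mathbf 1\Big[\sum_kz_k>0\Big]\ \sum_{j=0}^Kl_j\prod_{k=1}^h(1+t_jz_k).$$

Without the indicator, a Fourier coefficient of degree $s$ equals $\sum_jl_jt_j^s$. This is $1$ for $s=0$ and $0$ for $1\le s\le K$. For larger $s$ it is at most $11^K22^{-K}=2^{-K}$ in absolute value.

By Hoeffding's inequality, inserting the indicator changes each coefficient by at most $11^Ke^{-h/3872}\le2^{-K}$. Hence $\beta_1\le2^{1-K}=O(n^{-c})$, and Theorem 3.1 completes the proof. $\square$
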